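# Quagga: Summaries for Linear Queries That Survive Unlimited Reuse, with Applications to Temporal Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zebra speeds up temporal graph neural networks by keeping at each node a short dictionary that approximates its temporal personalized PageRank (T-PPR) vector. Such a dictionary is copied, mixed with others, and recompressed any number of times. The theory of mergeable summaries does not cover this *reuse*. We show, for general families of linear queries, that compression error need not accumulate under reuse.

Our main result concerns queries with values in $[1,W]$ on a domain of $N$ points. Suppose that some offline $b$-bit sketch determines all queries within a factor $e^{\varepsilon}$, for $\varepsilon$ below an absolute constant. Then a deterministic summary of $O(b\log N\log^2(N\log 2W))$ weighted points preserves all queries within a factor $e^{O(\varepsilon\log N)}$ through any sequence of nonnegative linear combinations. Each compression solves a linear program over the domain.

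Our second result is randomized and applies to additive error and to convex combinations fixed in advance. If offline $K$-point coresets achieve root-mean-square error $\varepsilon$ for each query, then $3K$ input points achieve $\sqrt2\,\varepsilon$ under reuse, on any domain. Both results give single-scan T-PPR summaries whose size and error do not depend on the graph, the number of interactions, or the decay parameters.

## 1 INTRODUCTION

Temporal graph neural networks (T-GNNs) represent a node by aggregating information along time-respecting paths. The number of paths grows exponentially with their length. Li, Shen, Chen, and Yuan [17] therefore asked whether a few influential neighbors can stand in for all of them. Their system, Zebra, weights past interactions by T-PPR and stores $k$ of them per node. When two nodes interact, each mixes the other's dictionary into its own and keeps the $k$ largest entries.

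Two difficulties remain. First, the largest entries can misrepresent the full aggregate until $k$ is exponential in $1/\alpha$, where $\alpha$ is the termination probability (Example 1). Second, the error bound for repeated truncation [17, Theorem 7] grows as $1/(\alpha(1-\beta))$, where $\beta$ is the decay factor. Both difficulties are worst when the model needs a long memory.

The natural remedy for the first is a *coreset*, a small weighted set chosen to preserve the relevant aggregates. This makes the second difficulty central. General methods for maintaining coresets [1, 5, 14] assume that each summary is consumed once, so that compressions can be organized in a shallow tree. On a dynamic graph, a summary is passed to many neighbors and later returns, mixed with recompressed copies of itself. A unit of mass can be merged at every interaction.

This leads to the following question: *if a family of aggregates can be compressed once, offline, can it be kept compressed under unlimited reuse?*

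Positive answers are known in special cases. Linear sketches commute with mixing. Independent sampling gives additive error of order $K^{-1/2}$ from $K$ points. A few deterministic summaries, such as Misra–Gries [20] and q-digest [22], have invariants that are preserved by averaging. We know of no earlier method for a general query family.

We present Quagga, a framework with two such methods. The deterministic method gives each domain point a fixed level, and a compression may introduce error only by moving mass to higher levels. This accounting is linear, so reuse cannot disturb it. The main work is to prove that *any* sketch forces the resulting summary to be sparse. The randomized method makes unbiased moves among light entries, and only while there are many of them. We show that all these moves share one fixed variance budget, however often their results are copied.

Our contributions are as follows. Throughout, size means the number of stored entries, and weights are real numbers.

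- **Deterministic reuse (Theorem 6).** Consider linear queries with values in $[1,W]$ on $N$ points. Every sufficiently accurate offline sketch for all queries yields a summary closed under nonnegative linear combinations. The overhead is $O(\log N)$ in the error and polylogarithmic in $N\log 2W$ in the size. The guarantee is relative, covers all queries, and holds for adaptive inputs.
- **Randomized reuse at constant overhead (Theorem 10).** For per-query additive error and nonadaptive convex combinations, reuse costs at most a factor $3$ in size and $\sqrt2$ in error over the best worst-case offline coreset.
- **Applications (Section 6).** Every node can keep fewer than $3K$ temporal neighbors that estimate any fixed T-PPR-weighted rank with root-mean-square (RMS) error $1/K$, in $O(K)$ expected time per interaction. We also obtain reusable summaries for kernels, halfspaces, and graph Laplacians.

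Section 2 fixes the model, and Section 3 connects it to T-PPR. Sections 4 and 5 develop the two methods. Section 6 gives applications and limits, Section 7 discusses related work, and Section 8 concludes.

## 2 BACKGROUND

Table 1 lists the main notation.

**Table 1: Main notation.**

| Notation | Description |
|---|---|
| $U$, $N$ | The domain of items, and its size when finite |
| $e_u$ | The unit vector of item $u$ |
| $F$ | A nonempty family of real functions on $U$ |
| $f(x)$ | The linear query $\sum_u x(u)f(u)$ |
| $\pi_v$, $\nu_v$ | The exact vector at step $v$, and its summary |
| $\alpha$, $\beta$ | The termination probability and decay factor of T-PPR |

### 2.1 Temporal Personalized PageRank

A temporal random walk moves backward in time. At each step it stops with probability $\alpha$. Otherwise it follows the $r$-th most recent earlier interaction of its current node with probability proportional to $\beta^r$. The T-PPR vector $\pi_{i,t}$ records where a walk from node $i$ at time $t$ stops, excluding its start.

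When nodes $i$ and $j$ interact at time $t$, the decomposition theorem of [17, Theorem 4] gives

$$\pi_{i,t^+}=\frac{m}{m+1}\,\pi_{i,t^-}+\frac{1-\alpha}{m+1}\,\bigl(\pi_{j,t^-}+\alpha\, e_{(j,t)}\bigr).\tag{1}$$

Here $m=\beta+\dots+\beta^{d}$, and $d$ is the number of earlier interactions of $i$.

### 2.2 Reuse

**Definition 1 (Reuse Circuit).** *A reuse circuit is a finite sequence of vectors $\pi_1,\pi_2,\dots$ indexed by $U$. Each $\pi_v$ is either a source $e_u$ or a combination $\sum_{y<v}c_{vy}\pi_y$ with all $c_{vy}\ge0$. The circuit is convex if the coefficients of each combination sum to one.*

There is no bound on the depth, or on how often a vector is used.

**Definition 2 (Reusable Summary).** *A reusable summary is given by a rule* Compress*. It sets $\nu_v=\mathsf{Compress}(x_v)$, where $x_v=e_u$ at a source and $x_v=\sum_{y<v}c_{vy}\nu_y$ at a combination. The rule sees only $x_v$.*

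### 2.3 Offline Sketches and Coresets

Our benchmarks see their whole input and need not support updates.

**Definition 3 (Sketch).** *Let the functions in $F$ take values in $[1,W]$. A $(b,\varepsilon)$-sketch assigns a $b$-bit label to each vector with entries in $\{0\}\cup[1/W,1]$. Vectors $\mu,\mu'$ with the same label must satisfy $f(\mu)\le e^{\varepsilon}f(\mu')$ for all $f\in F$.*

Any $b$-bit encoding from which all queries can be recovered within a factor $e^{\varepsilon/2}$ is such a sketch. Section 6.1 handles queries that can vanish.

**Definition 4 (Per-Query Coreset).** *$F$ has $K$-point coresets of error $\varepsilon$ if the following holds for the uniform distribution $\mu$ on any $2K$ items. There is a random probability vector $\nu$, supported on at most $K$ of these items, with $\mathbb E\,f(\nu-\mu)^2\le\varepsilon^2$ for every $f\in F$.*

## 3 FROM T-PPR TO REUSABLE SUMMARIES

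Zebra's embedding is a normalized, T-PPR-weighted sum of transformed features, restricted to the top $k$ entries. Each coordinate of the untruncated sum is a linear query. The transformation changes during training and depends on the query time, so a dictionary must serve a whole family $F$. Our goal is to approximate the untruncated sum. We make no claim about predictive accuracy.

**Example 1.** Let the interactions be the edges of a complete binary tree of depth $\lceil1/\alpha\rceil$, with deeper edges occurring earlier. In the root's normalized T-PPR vector, each depth has mass at most $2\alpha$, and each entry at depth $l$ is at most $2\alpha(1+\beta)^{-l}$. Hence any $k$ entries have mass at most $2\alpha(1+\log_{1+\beta}k)$.

Give the top $k$ entries feature $1$ and the others feature $0$. The normalized top-$k$ aggregate equals $1$. The true aggregate is at most $1/2$ whenever $k\le(1+\beta)^{1/(4\alpha)-1}$.

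**Lemma 2.** *The T-PPR vectors of any interaction stream form a reuse circuit. The nonzero ones, after normalization, form a convex circuit whose coefficients can be computed from two scalars per node.*

*Proof.* The coefficients in Eq. 1 are nonnegative. Each node stores $m$ and the total mass of its vector, which obeys the sum of Eq. 1 over all coordinates. Dividing Eq. 1 by the new mass writes the new normalized vector as a convex combination of $e_{(j,t)}$ and the old normalized vectors. □

The same holds after each temporal node is replaced by its feature in $U$. A reusable summary thus gives a single-scan algorithm with one dictionary per node and two compressions per interaction.

## 4 THE QUAGGA FRAMEWORK

In this section, $|U|=N\ge2$ and the functions in $F$ take values in $[1,W]$. We assume a $(b,\varepsilon)$-sketch with $b\ge1$ and $0<\varepsilon\le2^{-20}$. Put

$$\Gamma=2^{16},\qquad \lambda=8\Gamma\varepsilon\le\tfrac12,\qquad J=\lceil\log_2N\rceil+2 .$$

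Let $\mathcal G\subseteq[1,W]^U$ be the closed convex hull of $F$. By linearity, the inequality in Definition 3 holds for every $g\in\mathcal G$.

### 4.1 Framework Overview

Quagga fixes a level $\ell(u)\in\{0,\dots,J-1\}$ for each item. Every query then has a lower and an upper version,

$$f^-(x)=\sum_u x(u)f(u)e^{-\lambda\ell(u)},\qquad f^+(x)=\sum_u x(u)f(u)e^{\lambda\ell(u)} .$$

The summary maintains the invariant

$$f^-(\nu_v)\le f(\pi_v)\le f^+(\nu_v)\qquad\text{for all } f\in F.\tag{2}$$

**Algorithm 1: Deterministic compression**

*Input:* a nonnegative vector $x$.

1. Maximize $\theta$ over $\theta\ge0$ and $\nu\in\mathbb R_{\ge0}^U$, subject to
$$f^-(\nu)+\theta\le f^-(x)\quad\text{and}\quad f^+(\nu)-\theta\ge f^+(x)\qquad\text{for all } f\in F .$$
2. Return a maximizer $\nu$.

The pair $(\nu,\theta)=(x,0)$ is feasible. The feasible set is closed, and it is bounded because $f\ge1$. So a maximizer exists.

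**Key Intuition.** The algorithm widens all the intervals in Eq. 2 by as much as it can. Their endpoints can never differ by more than a factor $e^{2\lambda J}$, so repetition is harmless. The program mentions neither sparsity nor the sketch. We show that if a level held many entries, the sketch would supply an equivalent set with many items on higher levels. This contradicts optimality.

### 4.2 Choosing the Levels

We first show that the queries have few shapes up to constant factors. We use the following result of Alon, Ben-David, Cesa-Bianchi, and Haussler [2].

Let $\mathcal Q$ be a family of functions from $U$ to $\{1,\dots,B\}$. It *strongly shatters* $T\subseteq U$ if there is an integer function $\omega$ on $T$ with the following property: for each $E\subseteq T$, some $q\in\mathcal Q$ has $q\ge\omega+1$ on $E$ and $q\le\omega-1$ on $T\setminus E$.

**Packing bound [2].** *Suppose that $\mathcal Q$ strongly shatters no set of more than $d\ge1$ points. Then a subfamily with pairwise sup-norm distances at least $2$ has at most $2(NB^2)^{\lceil\log_2 y\rceil}$ members, where $y=\sum_{i=1}^d\binom Ni B^i$.*

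The logarithm of this bound is $O(d\log^2(NB))$.

**Lemma 3.** *There is a set $H\subseteq[1,W]^U$ with $\ln|H|=O(b\log^2(N\log2W))$ such that, for each $g\in\mathcal G$, some $h\in H$ satisfies*

$$\max_u \frac{g(u)}{h(u)}\le\Gamma\,\min_u \frac{g(u)}{h(u)} .\tag{3}$$

*If $W\le\Gamma$, the constant function $1$ alone suffices.*

*Proof.* The last statement is immediate. In general, let $q_g=1+\lfloor\log_{16}g\rfloor$ for $g\in\mathcal G$, and let $B=1+\lfloor\log_{16}W\rfloor$.

Suppose that these functions strongly shatter a set $T$ of $d$ points with witness $\omega$. Put $t(u)=16^{\omega(u)-1}$. Since $2\le\omega\le B-1$, we have $t(u)\in[1,W]$. For each $E\subseteq T$, some $g\in\mathcal G$ has $g\ge16t$ on $E$ and $g\le t$ on $T\setminus E$.

For $A\subseteq T$, let $\mu_A=\sum_{u\in A}e_u/t(u)$. Suppose that $\mu_A$ and $\mu_{A'}$ have the same label. Taking $E=A\setminus A'$ gives

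$$16\,|A\setminus A'|\le g(\mu_A)\le e^\varepsilon g(\mu_{A'})\le2d .$$

By symmetry, $A$ and $A'$ differ in at most $d/4$ points. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ sets. Thus $2^b\ge e^{d/8}$, and so $d\le6b$.

Choose a maximal $H\subseteq\mathcal G$ whose functions $q_h$ have pairwise distances at least $2$. The packing bound gives its size. By maximality, each $g$ has an $h\in H$ with $|q_g-q_h|\le1$ everywhere. Then $2^{-8}\le g/h\le2^8$, which implies Eq. 3. □

For $S\subseteq U$, write $\mu_{S,h}=\sum_{u\in S}e_u/h(u)$. Its nonzero entries lie in $[1/W,1]$, so it has a label. Set

$$s=\bigl\lceil 8\ln(4J\,|H|\,2^b)\bigr\rceil .$$

**Lemma 4.** *There are sets $U=R_0\supseteq R_1\supseteq\dots\supseteq R_J=\emptyset$ with the following property. For every $j<J$, every $h\in H$, and every $s$-element set $S\subseteq R_j$, there is an $s$-element set $S^*\subseteq R_j$ such that*

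- *$\mu_{S^*,h}$ and $\mu_{S,h}$ have the same label, and*
- *$|S^*\cap R_{j+1}|\ge s/4$.*

*Proof.* Form $R_{j+1}$ by keeping each element of $R_j$ independently with probability $1/2$. Then $R_J$ is nonempty with probability at most $N2^{-J}\le1/4$.

Condition on $R_j$. For each $h$, and each label attained by $\mu_{S,h}$ for some $s$-element set $S\subseteq R_j$, fix one set $S^*$ that attains it. There are at most $|H|2^b$ such representatives. Each has fewer than $s/4$ elements in $R_{j+1}$ with probability at most $e^{-s/8}$.

A union bound over the representatives and over $j$ gives failure probability at most $J|H|2^be^{-s/8}\le1/4$. All requirements therefore hold with probability at least $1/2$. □

Fix such sets, and define $\ell(u)=\max\{j:u\in R_j\}$.

### 4.3 Theoretical Guarantees

**Theorem 5 (Sparsity).** *For every nonnegative input $x$, every maximizer $\nu$ in Algorithm 1 has fewer than $s$ nonzero entries on each level.*

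*Proof.* We first obtain a certificate of optimality. Consider the compact convex sets

$$Z=\{z\in\mathbb R^U:\ \|z\|_1\le1,\ \ z(u)\ge0\text{ whenever }\nu(u)=0\},$$

$$Y=\{\,p\,g_+e^{\lambda\ell}-(1-p)\,g_-e^{-\lambda\ell}:\ p\in[0,1],\ g_+,g_-\in\mathcal G\,\}.$$

Suppose that some $z\in Z$ had $\min_{y\in Y}\langle y,z\rangle=\gamma>0$. Then $f^+(z)\ge\gamma$ and $f^-(z)\le-\gamma$ for all $f\in F$. For small $t>0$, the pair $(\nu+tz,\theta+t\gamma)$ would be feasible, contradicting optimality.

By the minimax theorem, some $y\in Y$ therefore has $\langle y,z\rangle\le0$ for all $z\in Z$. Testing with $e_u$, and with $-e_u$ when $\nu(u)>0$, gives

$$y\le0\ \text{ on } U,\qquad y=0\ \text{ on the support of }\nu .\tag{4}$$

Let $p,g_+,g_-$ represent this $y$.

Now suppose that the support of $\nu$ contains a set $S$ of $s$ items of level $j$. Since $y$ vanishes on $S$, we have $0<p<1$. Define the positive functions

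$$P=p\,e^{\lambda j}g_+,\qquad Q=(1-p)\,e^{-\lambda j}g_- .$$

Eq. 4 says that $P(u)\le e^{-2\lambda(\ell(u)-j)}Q(u)$, with equality on the support of $\nu$. In particular,

$$P=Q\ \text{ on } S,\qquad P\le Q\ \text{ on } R_j,\qquad P\le e^{-2\lambda}Q\ \text{ on } R_{j+1}.\tag{5}$$

Choose $h$ for $g_-$ by Lemma 3, and choose $S^*$ by Lemma 4. Write $\mu=\mu_{S,h}$ and $\mu^*=\mu_{S^*,h}$. These vectors have the same label, and $P$ and $Q$ are positive multiples of members of $\mathcal G$. Hence

$$P(\mu^*)\ge e^{-\varepsilon}P(\mu)=e^{-\varepsilon}Q(\mu)\ge e^{-2\varepsilon}Q(\mu^*)>(1-2\varepsilon)\,Q(\mu^*).\tag{6}$$

By Eq. 3, the $s$ terms of $Q(\mu^*)=\sum_{u\in S^*}Q(u)/h(u)$ are within a factor $\Gamma$ of one another. At least a quarter of them come from $R_{j+1}$. These terms therefore contribute at least a fraction $1/(4\Gamma)$ of the sum. Since $1-e^{-2\lambda}\ge\lambda$ for $\lambda\le1/2$, Eq. 5 gives

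$$P(\mu^*)\le\Bigl(1-\frac{1-e^{-2\lambda}}{4\Gamma}\Bigr)Q(\mu^*)\le\Bigl(1-\frac{\lambda}{4\Gamma}\Bigr)Q(\mu^*)=(1-2\varepsilon)\,Q(\mu^*).$$

This contradicts Eq. 6. □

**Theorem 6 (Deterministic Reuse).** *Let $F$ be a family of functions from an $N$-point domain to $[1,W]$, where $N\ge2$. Suppose that $F$ has a $(b,\varepsilon)$-sketch with $b\ge1$ and $0<\varepsilon\le2^{-20}$. Then there is a deterministic reusable summary such that, in every reuse circuit, each $\nu_v$ is nonnegative, has*

$$O\bigl(b\,\log N\,\log^2(N\log2W)\bigr)$$

*nonzero entries, and satisfies*

$$e^{-C\varepsilon\log N}f(\pi_v)\le f(\nu_v)\le e^{C\varepsilon\log N}f(\pi_v)\qquad\text{for all } f\in F .$$

*Here $C$ is an absolute constant. If $W\le2^{16}$, the number of entries is $O((b+\log\log 2N)\log N)$.*

*Proof.* Use Algorithm 1. By Theorem 5, each summary has fewer than $sJ$ entries. Lemma 3 then gives both size bounds.

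We prove Eq. 2 by induction. At a source, $x_v=\pi_v$ satisfies it because $\ell\ge0$. At a combination, multiplying the inequalities for each $y$ by $c_{vy}\ge0$ and adding shows that $x_v$ satisfies it. Compression cannot increase $f^-$ or decrease $f^+$, so $\nu_v$ satisfies it too. Finally,

$$e^{-\lambda J}f(\nu_v)\le f^-(\nu_v)\le f(\pi_v)\le f^+(\nu_v)\le e^{\lambda J}f(\nu_v),$$

and $\lambda J=O(\varepsilon\log N)$. □

**Implication of Theorem 6.** Neither bound depends on the circuit. One choice of levels works for all circuits, including those built by an adversary who sees the levels and all the summaries. If weights are rounded within a factor $e^{\gamma}$ after each compression, the same induction loses a further factor $e^{\gamma D}$ at depth $D$. Thus $O(\log(D/\varepsilon))$ significant bits per weight suffice.

The theorem is a statement about space. The levels come from a random construction, the constants are large, and the program has $N+1$ variables and two constraints per query. The stored items are points of $U$ and need not have occurred in the input.

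**Corollary 7 (Reusable Coresets).** *Let $F$ map an $N$-point domain to $[1,W]$, with $N\ge2$, and let $0<\varepsilon\le2^{-22}$. Suppose that every nonnegative vector has a nonnegative $K$-sparse approximation that is correct within a factor $e^{\varepsilon}$ for all $f\in F$. Put $L=\log(N\log(2W)/\varepsilon)$. Then the guarantee of Theorem 6 holds with $O(KL^3\log N)$ entries, and with $O(KL\log N)$ entries if $W\le2^{16}$.*

*Proof.* We build a sketch. The zero vector gets its own label. For any other $\mu$ as in Definition 3, let $c$ be its sparse approximation. Then $f(c)\ge1/(2W)$ for every $f$, and all entries of $c$ are at most $2NW$.

Let $c_0=\varepsilon/(2NW^2)$. Round each nonzero entry of $c$ up to the nearest $c_0e^{i\varepsilon}$ with integer $i\ge0$, and use the result $\tilde c$ as the label. We have

$$f(c)\le f(\tilde c)\le e^\varepsilon f(c)+NWc_0\le e^{2\varepsilon}f(c).$$

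Vectors with the same label thus agree within a factor $e^{4\varepsilon}$. A label takes $O(KL)$ bits, so Theorem 6 applies. □

## 5 RANDOMIZED COMPRESSION

We now remove the dependence on the domain and store only input items, at the price of an additive guarantee. In this section, $U$ is arbitrary. The circuit is convex, and both it and the queries are fixed independently of the algorithm's random choices. Let $\tau=1/K$. An entry is *light* if it lies strictly between $0$ and $\tau$.

### 5.1 Variance Budget

A *move* adds a random vector $\Delta$ to the current dictionary. We require that $\Delta$ has conditional mean zero, has coordinates summing to zero, changes only light entries, and leaves those entries in $[0,\tau]$. All dictionaries therefore remain probability vectors.

Fix a target step $r$. Let $w_v$ be the sum, over all paths from $r$ back to $v$, of the product of the coefficients along the path. This is the probability that the backward walk with transition probabilities $c_{vy}$ visits $v$, so $0\le w_v\le1$.

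Number all moves in their order of execution. Let move $t$ add $\Delta_t$ at step $v(t)$, and put $\Delta_t=0$ after the last move. Write $\mathbb E_t$ for expectation given the history through move $t$. Define

$$M_t=\pi_r+\sum_{i\le t}w_{v(i)}\Delta_i .$$

By linearity, $M_t$ is the dictionary that step $r$ would hold if all moves after the $t$-th were omitted. It is therefore a martingale of probability vectors.

**Theorem 8 (Variance Budget).** *For every $t\ge0$,*

$$\mathbb E_t\sum_{i>t}w_{v(i)}^2\,\|\Delta_i\|_2^2\le\tau .$$

*Proof.* Fix $t'>t$. Let $y_v$ and $y'_v$ be the dictionaries obtained by omitting all moves after $t$ and after $t'$, respectively. We claim that $y'_v(u)\le y_v(u)+\tau$ for all $v$ and $u$.

The two runs agree through move $t$. From then on, convex combinations preserve the inequality. So does each extra move in the second run, because a coordinate that it changes ends at most at $\tau$, while $y_v\ge0$. This proves the claim, and in particular $M_{t'}(u)\le M_t(u)+\tau$.

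Since $M_{t'}(u)$ is nonnegative and has conditional mean $M_t(u)$,

$$\mathbb E_t\bigl(M_{t'}(u)-M_t(u)\bigr)^2\le\bigl(M_t(u)+\tau\bigr)M_t(u)-M_t(u)^2=\tau M_t(u).$$

Sum over $u$, use the orthogonality of martingale increments, and let $t'\to\infty$. □

**Discussion.** The budget limits the total motion of the weights. It remains to choose moves that change each query by little relative to that motion.

### 5.2 Lazy Rounding Algorithm

**Definition 5 (Balance).** *$F$ is $\rho$-balanced if every set $S$ of $2K$ items supports finitely many nonzero vectors $z_l$, each with zero coordinate sum, such that*

$$\sum_l\|z_l\|_2^2=1\qquad\text{and}\qquad\sum_l f(z_l)^2\le\rho\quad\text{for all } f\in F .$$

These conditions depend only on $X=\sum_l z_lz_l^{\top}$. By diagonalizing $X$, we may assume that there are fewer than $2K$ vectors. For finite $F$, the best $X$ solves a semidefinite program.

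**Lemma 9.** *If $F$ has $K$-point coresets of error $\varepsilon$, then it is $2K\varepsilon^2$-balanced.*

*Proof.* Let $z=\nu-\mu$ be as in Definition 4. Some $K$ coordinates of $z$ equal $-1/(2K)$, and the other $K$ sum to $1/2$. Hence $\|z\|_2^2\ge1/(2K)$. Diagonalize $X=\mathbb E[zz^\top]/\mathbb E\|z\|_2^2$. □

**Algorithm 2: Lazy rounding**

*Input:* a probability vector $\nu$ and a step limit $\eta\in(0,\infty]$.

While $\nu$ has at least $2K$ light entries:

1. Take a set $S$ of $2K$ light entries, with vectors $z_l$ from Definition 5.
2. For each $l$, let $a_l^{\pm}$ be the largest $a\le\eta$ such that $\nu\pm az_l$ lies in $[0,\tau]$ on $S$.
3. Choose $l$ with probability $c/(a_l^+a_l^-)$, where $c$ is the normalizing constant.
4. Add $a_l^+z_l$ with probability $a_l^-/(a_l^++a_l^-)$. Otherwise add $-a_l^-z_l$.

Return $\nu$.

Stopping early matters. A smaller set of light entries need not admit a balanced direction.

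### 5.3 Theoretical Guarantees

**Theorem 10 (Randomized Reuse).** *Let $F$ be $\rho$-balanced, and run Algorithm 2 in a fixed convex circuit. Each $\nu_v$ is an unbiased estimate of $\pi_v$, is supported on fewer than $3K$ items of the support of $\pi_v$, and satisfies*

$$\mathbb E\,f(\nu_v-\pi_v)^2\le\rho/K\qquad\text{for every } f\in F .$$

*In particular, if $F$ has $K$-point coresets of error $\varepsilon$, then the RMS error is at most $\sqrt2\,\varepsilon$. Compressing an input with at most $n_0$ entries takes at most $4n_0+4/\eta^2$ iterations in expectation.*

*Proof.* Given $l$, the increment $\Delta$ has mean zero and second moment $a_l^+a_l^-z_lz_l^\top$. Each iteration is thus a move with conditional covariance $cX$. Its conditional expected squared norm is $c$, and

$$\mathbb E_{t-1}f(\Delta_t)^2\le\rho\,\mathbb E_{t-1}\|\Delta_t\|_2^2 .\tag{7}$$

To count iterations, consider two cases.

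- The indices with $a_l^+=a_l^-=\eta$ have total probability at least $1/2$. Then $c\ge\eta^2/(4K)$. By Theorem 8, with the current step as target, the expected number of such iterations is at most $4K\tau/\eta^2=4/\eta^2$.
- Otherwise, with probability at least $1/2$, the shorter of the two chosen steps takes an entry to $0$ or $\tau$. That step is taken with probability at least $1/2$. The entry then stays fixed for the rest of this compression. The expected number of such iterations is at most $4n_0$.

On termination there are fewer than $2K$ light entries and at most $K$ other nonzero entries. Moves create no new entries.

Finally, take $v$ as the target. The bounded martingale $M_t$ starts at $\pi_v$ and converges to $\nu_v$, so $\nu_v$ is unbiased. Orthogonality, Eq. 7, and Theorem 8 give

$$\mathbb E f(\nu_v-\pi_v)^2=\mathbb E\sum_tw_{v(t)}^2f(\Delta_t)^2\le\rho\tau .$$

The statement about coresets follows from Lemma 9. □

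**Implication of Theorem 10.** Every finitely supported distribution occurs in some convex circuit, and the output is itself an offline coreset of that distribution. For every query family, the best worst-case errors with and without reuse therefore agree up to a factor $3$ in size and $\sqrt2$ in error.

**Theorem 11 (Uniform Error Bound).** *In the setting of Theorem 10, let $F$ be finite and take $\eta^2=\tau/\ln(2|F|)$. For each $v$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{f\in F}|f(\nu_v-\pi_v)|\le3\sqrt{\frac\rho K\,\ln\frac4\delta\,\ln\frac{4|F|}\delta}\,.$$

*Proof.* Let $q_t=w_{v(t)}^2\,\mathbb E_{t-1}\|\Delta_t\|_2^2$ and $V=\sum_tq_t$. Each $q_t$ is determined before move $t$, and Theorem 8 gives $\mathbb E_{t-1}\sum_{i\ge t}q_i\le\tau$. Summing out the last index repeatedly, we get

$$\mathbb EV^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb E[q_{t_1}\cdots q_{t_p}]\le p!\,\tau^p .$$

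Hence $\mathbb Ee^{V/(2\tau)}\le2$, and $V\le2\tau\ln(4/\delta)$ except with probability $\delta/2$.

On this event, by Eq. 7, each martingale $f(M_t)$ has predictable variation at most $\sigma^2=2\rho\tau\ln(4/\delta)$. Its increments are always at most $R=\eta\sqrt\rho$ in absolute value. Freedman's inequality [12] bounds the probability of a deviation of size $x$, together with predictable variation at most $\sigma^2$, by $2\exp(-x^2/(2\sigma^2+2Rx/3))$.

Put $\Lambda=\ln(4|F|/\delta)$ and $x=\sigma\sqrt{2\Lambda}+2R\Lambda/3$. The bound is then at most $\delta/(2|F|)$. Since $\Lambda/\ln(2|F|)\le\ln(4/\delta)/\ln2$, we have $x\le3\sqrt{\rho\tau\Lambda\ln(4/\delta)}$. A union bound over $F$ finishes the proof. □

## 6 APPLICATIONS

By Lemma 2, the bounds below hold for T-PPR on every interaction stream and for all $\alpha$ and $\beta$. The randomized bounds refer to the normalized vectors.

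### 6.1 Deterministic Summaries

Let $G$ be a family with values in $[0,1]$, and let $\delta\in(0,1]$. Apply Corollary 7 to $F=\{1+g/\delta: g\in G\cup\{0\}\}$. For a target accuracy $\xi\in(0,1)$, take $\varepsilon$ to be a small constant multiple of $\xi/\log N$. Subtracting the constant query gives

$$|g(\nu_v)-g(\pi_v)|\le\xi\,\bigl(g(\pi_v)+2\delta\|\pi_v\|_1\bigr).\tag{8}$$

The overhead depends on $\delta$ only through $\log\log(4/\delta)$.

**Halfspaces.** In fixed dimension $d\ge2$, halfspace counts have additive $\varepsilon$-approximations of size $O(\varepsilon^{-2d/(d+1)})$ [19]. Take $\delta=1$. On an $N$-point domain, Eq. 8 holds for all halfspaces with $\xi^{-2d/(d+1)}\,\mathrm{polylog}(N/\xi)$ entries.

**Graph Laplacians.** Let the items be the edges $\{a,a'\}$ on $n$ vertices, with queries $(x_a-x_{a'})^2/2$ for unit vectors $x$. Every weighted graph has a $(1\pm\varepsilon)$ spectral sparsifier with $O(n/\varepsilon^2)$ edges [4]. Taking traces shows that it also preserves the total weight within $1\pm\varepsilon$. With $\delta=2^{-n}$, Eq. 8 holds with $n\xi^{-2}\,\mathrm{polylog}(n/\xi)$ entries.

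### 6.2 Randomized Summaries

**Ranks.** Let the queries be indicators of prefixes of an ordered domain. Here a faster move is available.

While there are at least $2K$ light entries, group them in sorted order into $P\ge K$ consecutive pairs, leaving out at most one. The *room* of a pair is the least distance from either of its weights to $\{0,\tau\}$. Let $\theta$ be the $\lceil P/2\rceil$-th smallest room. Within each pair, transfer the smaller of its room and $\theta$ in a uniformly random direction.

A prefix splits at most one pair, so $f(\Delta)^2\le\theta^2$. At least half of the pairs transfer $\theta$, so $\|\Delta\|_2^2\ge K\theta^2$. Thus Eq. 7 holds with $\rho=1/K$, and Theorem 8 gives RMS error at most $1/K$.

Each round fixes at least $K/4$ entries in expectation. Eq. 1 produces at most $6K$ entries, so the expected number of rounds is $O(1)$. With sorted dictionaries and linear-time selection, an interaction takes $O(K)$ expected time.

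**Kernels.** Let $f(u)=\langle a,\varphi(u)\rangle$ in a Hilbert space, where $\|a\|\le1$ and $\|\varphi(u)\|\le1$. The Gram form of $2K$ items, restricted to the $(2K-1)$-dimensional space of zero-sum vectors, has trace at most $2K$. At least $K$ of its eigenvalues are therefore at most $2$.

Let $z_1,\dots,z_K$ be corresponding orthonormal eigenvectors, divided by $\sqrt K$. The vectors $\sum_uz_l(u)\varphi(u)$ are orthogonal and have squared norm at most $2/K$. Bessel's inequality gives $\rho=2/K$. The RMS error is at most $\sqrt2/K$ in every dimension.

**Halfspaces.** The approximations of [19] are subsets of the input. Theorem 10 thus gives RMS error $O(K^{-1/2-1/(2d)})$ on all of $\mathbb R^d$, for fixed $d\ge2$.

All three rates improve on the $K^{-1/2}$ rate of independent sampling.

### 6.3 Limits

**Subtraction cannot be allowed in Theorem 6.** Take $U=\{1,\dots,N\}$, $W=5N$, and $f_q(u)=1+(W-1)\mathbf 1[u\le q]$. Recording where the monotone function $q\mapsto f_q(\mu)$ crosses the powers of $e^\varepsilon$ gives a sketch of $O(\varepsilon^{-1}\log^2N)$ bits.

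However, factor-$2$ answers for the indicator vector of a set reveal its minimum. Subtracting that element and repeating recovers the whole set. A deterministic summary that supports subtraction therefore needs at least $N$ bits.

**Randomness is needed for the rank bound.** An insertion stream is a convex circuit, and our rank algorithm uses only comparisons of items. A deterministic comparison-based summary with rank error $\varepsilon$ must store $\Omega(\varepsilon^{-1}\log(\varepsilon T))$ items on some stream of length $T$ [9].

## 7 RELATED WORK

**Temporal and Personalized PageRank.** T-PPR, Eq. 1, and the single-scan design are due to Zebra [17]. For static graphs, Sarlós et al. [21] combine a similar recurrence with rounding and with linear sketches. These works approximate individual PageRank entries. We approximate a general family of aggregates and use no damping to control the error.

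**Mergeable Summaries.** Merge-and-reduce originates with Bentley and Saxe [5], and Agarwal et al. [1] formalized mergeability. Karnin, Lang, and Liberty [13] obtained $O(1/\varepsilon)$ items for one rank query at constant failure probability. Karnin and Liberty [14] extended that approach to low-discrepancy families. On ordinary streams, their dependence on the number of queries is better than that of Theorem 11. Recent streaming coresets also build on merge-and-reduce [7, 23].

These analyses consume each summary once. Linear sketches, such as the randomized spectral sketch of [15], do support reuse, but Section 6.3 shows that supporting subtraction can be exponentially more expensive.

**Deterministic Invariants.** Paying for error with a bounded potential is the idea behind Misra–Gries [20], q-digest [22], and Frequent Directions [18]. Our upward movement of mass is modeled on q-digest, where the hierarchy comes from the order of the domain. Nested random samples are also a standard device. The new step is Theorem 5, which combines duality, collisions of an arbitrary sketch, and the packing bound of [2] to show that such a hierarchy works for a general query family.

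**Randomized Rounding.** Algorithm 2 uses the steps of the cube method [10] and of structure-aware sampling [8]. It chooses directions as in semidefinite discrepancy minimization [3], and it stops early in the manner of Beck and Fiala [6]. Its closest predecessor is the resparsification analysis of Kyng, Pachocki, Peng, and Sachdeva [16], who use a cap on weights to bound the variation of a martingale for one evolving sparsifier. Theorem 8 extends that idea to dictionaries that are copied and recombined. The moment argument in Theorem 11 is the classical energy inequality [11].

## 8 CONCLUSION

Zebra's dictionaries raise a general question about summaries that are reused without limit. For linear queries with values in $[1,W]$ on a finite domain, we showed that an accurate offline sketch can be made deterministically reusable with polylogarithmic overhead. For per-query additive error in fixed convex circuits, randomization reduces the overhead to a constant on any domain. It remains open whether the relative guarantee of Theorem 6 can be achieved in general while storing only input items and without searching the domain.

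## REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. 2013. Mergeable Summaries. *ACM Transactions on Database Systems* 38, 4.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. 1997. Scale-Sensitive Dimensions, Uniform Convergence, and Learnability. *Journal of the ACM* 44, 4.

[3] N. Bansal. 2010. Constructive Algorithms for Discrepancy Minimization. In *FOCS*.

[4] J. Batson, D. A. Spielman, and N. Srivastava. 2012. Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing* 41, 6.

[5] J. L. Bentley and J. B. Saxe. 1980. Decomposable Searching Problems I: Static-to-Dynamic Transformation. *Journal of Algorithms* 1, 4.

[6] J. Beck and T. Fiala. 1981. "Integer-Making" Theorems. *Discrete Applied Mathematics* 3, 1.

[7] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. 2026. Towards Tight Bounds for Streaming Attention. arXiv:2606.07205.

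[8] E. Cohen, G. Cormode, and N. Duffield. 2011. Structure-Aware Sampling: Flexible and Accurate Summarization. arXiv:1102.5146.

[9] G. Cormode and P. Veselý. 2020. A Tight Lower Bound for Comparison-Based Quantile Summaries. In *PODS*.

[10] J.-C. Deville and Y. Tillé. 2004. Efficient Balanced Sampling: The Cube Method. *Biometrika* 91, 4.

[11] A. M. Garsia. 1973. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.

[12] D. A. Freedman. 1975. On Tail Probabilities for Martingales. *Annals of Probability* 3, 1.

[13] Z. Karnin, K. Lang, and E. Liberty. 2016. Optimal Quantile Approximation in Streams. In *FOCS*.

[14] Z. Karnin and E. Liberty. 2019. Discrepancy, Coresets, and Sketches in Machine Learning. In *COLT*.

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. 2014. Single Pass Spectral Sparsification in Dynamic Streams. In *FOCS*.

[16] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. 2017. A Framework for Analyzing Resparsification Algorithms. In *SODA*.

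[17] Y. Li, Y. Shen, L. Chen, and M. Yuan. 2023. Zebra: When Temporal Graph Neural Networks Meet Temporal Personalized PageRank. *PVLDB*.

[18] E. Liberty. 2013. Simple and Deterministic Matrix Sketching. In *KDD*.

[19] J. Matoušek. 1995. Tight Upper Bounds for the Discrepancy of Half-Spaces. *Discrete & Computational Geometry* 13.

[20] J. Misra and D. Gries. 1982. Finding Repeated Elements. *Science of Computer Programming* 2, 2.

[21] T. Sarlós, A. A. Benczúr, K. Csalogány, D. Fogaras, and B. Rácz. 2006. To Randomize or Not to Randomize: Space Optimal Summaries for Hyperlink Analysis. In *WWW*.

[22] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. 2004. Medians and Beyond: New Aggregation Techniques for Sensor Networks. In *SenSys*.

[23] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. 2026. Space-Optimal Streaming Algorithms via Efficient Encodings. arXiv:2611.40650.
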